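# The number of isolated solutions of an extended linear complementarity problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Extended Linear Complementarity Problems (ELCPs) in $n\ge2$ variables with arbitrarily many complementarity groups, each containing at most $k\ge2$ inequalities. For fixed $n$ we construct problems with $\Omega(k^{n-1})$ isolated solutions, and this order is optimal. Problems with only $n$ groups have $O(k^{\lfloor n/2\rfloor})$ such solutions. For all $n$ and $k$ we show that the largest possible number of *nondegenerate* isolated solutions is
$$\left(\Theta\!\left(\frac{k}{\min\{n,\ln k\}}\right)\right)^{n-1},$$
with absolute implied constants. The same holds for the nondegenerate maximal faces of the solution set. We also apply the results to polynomial equations in the max algebra.

**Keywords:** extended linear complementarity problem, cross-complementary sets, upper bound theorem, minimal transversals, entropy.

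## 1 Introduction

### 1.1 Overview

De Schutter and De Moor [7] introduced the ELCP and proved that its solution sets are exactly the unions of faces of polyhedra. Their algorithm returns one maximal cross-complementary set for every maximal face of the solution set. In their complexity discussion [7, Section 4.5] they use the upper bound theorem for polytopes, and they point out that the complementarity condition removes rays that this theorem counts. They do not quantify the saving.

We study how far the complementarity condition by itself limits the number of maximal faces. The parameters are the number $n$ of variables and the largest size $k$ of a group. The numbers of groups and of inequalities are unrestricted. Two classical arguments suggest different answers. The upper bound theorem gives a factor of about $\sqrt k$ per variable if there are at most $n$ groups. A Bézout-type argument gives a factor $k$ per variable for any number of groups. We show that for nondegenerate faces and $n\ge\ln k$ the correct factor has order $k/\ln k$.

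Call a face nondegenerate if the number of facets containing it equals its codimension. Let $N(n,k)$ be the largest possible number of nondegenerate maximal faces of the solution set.

**Theorem 1.1** *Let $n,k\ge2$ and $\lambda=\min\{n,\ln k\}$. Then*
$$\left(\frac{k-1}{e\lceil\lambda\rceil}\right)^{n-1}\le N(n,k)\le e^{44n}\left(\frac{18k}{\lambda}\right)^{n-1}.$$
*The lower bound holds already for ELCPs whose solutions are all isolated and nondegenerate.*

Thus $N(n,k)^{1/(n-1)}$ lies between two absolute constant multiples of $k/\lambda$. If the feasible polyhedron is simple, the upper bound covers all maximal faces. To our knowledge both bounds are new. The closest earlier results are discussed in Section 2.

Section 3 contains the construction and Section 4 proves the upper bound. Section 5 gives an application in the max algebra.

### 1.2 Notations and definitions

The cardinality of a set $X$ is $|X|$. All random variables take finitely many values. We write $\mathbb P$, $\mathbb E$, $H$ and $I$ for probability, expectation, entropy and mutual information, with natural logarithms.

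We use Gibbs' inequality in the following form. Suppose that for every value of $\eta$ we assign nonnegative weights $w_\eta$ to the values of $\xi$, with sum $Z_\eta$, and that $w_\eta(\xi)>0$ always holds. Then
$$H(\xi\mid\eta)\le\mathbb E\,[-\ln w_\eta(\xi)+\ln Z_\eta].\tag{1}$$

**Definition 1.2 (Spread)** *A random set $Y$ is $\rho$-spread if $\mathbb P[X\subseteq Y]\le\rho^{|X|}$ for every set $X$.*

**Definition 1.3 (Transversal)** *A hypergraph is a family of subsets of a finite set $V$, called edges. A transversal is a subset of $V$ that meets every edge. It is minimal if no proper subset is a transversal.*

### 1.3 The Extended Linear Complementarity Problem

The data of an ELCP are a polyhedron
$$\mathcal P=\{x\in\mathbb R^n\mid Ax\ge c,\ Bx=d\}$$
and sets $\phi_1,\dots,\phi_m$ of row indices of $A$, which we call *groups*. A solution is a point $x\in\mathcal P$ with
$$\prod_{i\in\phi_j}(Ax-c)_i=0\qquad\text{for }j=1,\dots,m.$$
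Equivalently, every group contains an inequality that is *active* at $x$, that is, satisfied with equality. The *width* of the ELCP is $\max_j|\phi_j|$.

## 2 The maximal faces of the solution set

### 2.1 Problem formulation

If $x$ is a solution, then so is every point of the smallest face of $\mathcal P$ containing $x$.

**Definition 2.1 (Maximal face)** *A maximal face of an ELCP is a nonempty face $F$ of $\mathcal P$ that consists of solutions and is contained in no larger such face. It is nondegenerate if it lies in exactly $\dim\mathcal P-\dim F$ facets of $\mathcal P$.*

The isolated solutions are the maximal faces of dimension zero. Nondegeneracy concerns only the face in question, and redundant inequalities do not affect it.

### 2.2 Link with the cross-complementary sets

By [7, Property 4.7], a set of extreme rays of the homogenized problem is cross-complementary exactly when its sum is a solution. This holds exactly when the smallest face containing the set consists of solutions. Hence the pairs in the list $\Lambda$ of [7, Theorem 4.13] correspond bijectively to the maximal faces. Our bounds therefore concern the length of this list.

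### 2.3 Link with the upper bound theorem

McMullen's upper bound theorem [13] states that an $s$-dimensional polytope with $\nu$ facets has no more faces than the dual cyclic polytope with the same parameters. The latter is simple and has at most $2\binom{\nu}{\lfloor s/2\rfloor}$ vertices. It therefore has at most $2^{s+1}\binom{\nu}{\lfloor s/2\rfloor}$ nonempty faces.

**Property 2.2** *Let $\delta\ge1$ and $k\ge2$. Consider at most $\delta k$ linear inequalities on an affine space of dimension $\delta$. The points that satisfy them have at most $e^{4\delta}k^{\lfloor\delta/2\rfloor}$ different sets of active inequalities.*

**Proof:** Choose one point for each active set, and intersect the polyhedron with a simplex containing these points. The resulting polytope has at most $\delta k+\delta+1\le2\delta k$ facets. The chosen points lie in the relative interiors of different faces. With $j=\lfloor\delta/2\rfloor$, their number is at most
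$$2^{\delta+1}\binom{2\delta k}{j}\le2^{\delta+1}k^j\frac{(2\delta)^j}{j!}\le e^{4\delta}k^j.\qquad\Box$$

A maximal face is determined by the inequalities in $\bigcup_j\phi_j$ that are active on its relative interior. So an ELCP of width at most $k$ with $m\le n$ has at most $e^{4n}k^{\lfloor n/2\rfloor}$ maximal faces. This covers the Vertical LCP [5] and the Extended Generalized Order LCP [9]. Keiding [11] used the upper bound theorem in a similar way for bimatrix games.

Each group describes the boundary of a convex polyhedron. Aronov et al. [2] proved that, for fixed $n$, an arrangement of $m$ convex polyhedra with $\nu$ facets in total has $O(m^{\lceil n/2\rceil}\nu^{\lfloor n/2\rfloor})$ faces. Like the upper bound theorem, this estimate grows with the number of groups.

### 2.4 Link with Bézout's inequality

The complementarity condition consists of polynomial equations of degree at most $k$. The standard branching argument gives the corresponding Bézout-type bound.

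**Property 2.3** *An ELCP in $n\ge1$ variables of width at most $k$, where $k\ge2$, has at most $2k^{n-1}$ maximal faces, degenerate or not.*

**Proof:** We use induction on an upper bound $n$ for $\dim\mathcal P$. A polyhedron of dimension at most one has at most two incomparable faces.

Let $n\ge2$. If all points of $\mathcal P$ are solutions, there is at most one maximal face. Otherwise some group has no inequality that is active on all of $\mathcal P$. Every maximal face then lies in one of at most $k$ proper faces of $\mathcal P$, and it is maximal for the ELCP restricted to that face. □

### 2.5 Link with minimal transversals

Suppose that $\mathcal P$ is nonempty. We may assume that it is full-dimensional in $\mathbb R^n$: restrict the problem to the affine hull of $\mathcal P$, and then add free variables to restore the dimension. This preserves the face lattice, the maximal faces and their nondegeneracy.

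Let $V$ be the set of facets of $\mathcal P$. For a face $F$, let $T(F)$ be the set of facets containing it.

**Property 2.4** *For a solvable ELCP of width at most $k$ there is a hypergraph $\mathcal H$ on $V$, with edges of size at most $k$, such that $T(F)$ is a minimal transversal of size at most $n$ for every nondegenerate maximal face $F$.*

**Proof:** Discard every group containing an inequality that is active on all of $\mathcal P$. From the other groups remove the inequalities that are nowhere active. A remaining group $\phi$ requires membership in $\bigcup_{i\in\phi}F_i$, where each $F_i$ is a nonempty proper face. By distributivity,
$$\bigcup_{i\in\phi}F_i=\bigcup_{i\in\phi}\ \bigcap_{v\in T(F_i)}v=\bigcap_{(v_i)}\ \bigcup_{i\in\phi}v_i,$$
where $(v_i)$ runs through all choices with $v_i\in T(F_i)$. Let $\mathcal H$ consist of all the resulting sets $\{v_i\mid i\in\phi\}$. Then a face $F$ consists of solutions exactly when $T(F)$ is a transversal.

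If $F$ is nondegenerate, the facets in $T(F)$ have linearly independent normals, so $|T(F)|\le n$. By moving slightly away from a relative interior point of $F$, we see that each proper subset of $T(F)$ equals $T(F')$ for a larger face $F'$. If $F$ is maximal, no such subset is a transversal. □

## 3 An ELCP with many isolated solutions

### 3.1 Add one variable

The construction places copies of a given ELCP on $b$ disjoint facets of a polyhedron with one more dimension. Each group of a copy is enlarged by the other $b-1$ facets, so that it imposes no condition on the other copies. The number of solutions is multiplied by $b$, while the width increases by only $b-1$.

**Proposition 3.1** *For all integers $r,b\ge1$ there is an ELCP in $r$ variables, with rational data and no equality constraints, such that:*

1. *its width is at most $2+(r-1)(b-1)$;*
2. *it has exactly $2b^{r-1}$ solutions;*
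3. *exactly $r$ inequalities are active at each solution, and their normals are linearly independent;*
4. *$|x_1|\le1/4$ on its feasible polyhedron.*

**Proof:** For $r=1$ take the two inequalities $1/4\pm x_1\ge0$ as a single group.

Suppose that we have the problem for $r$, with inequalities $g_i(x)\ge0$. Let $u$ be the first unit vector of $\mathbb R^r$, and introduce a new variable $t$. For $a=1,\dots,b$ define
$$s_a(x,t)=t-2ax_1+a^2,\qquad g_{a,i}(x,t)=g_i(x-au)+Ms_a(x,t),$$
where $M$ is a large positive integer. The new inequalities are
$$s_a\ge0,\qquad g_{a,i}\ge0,\qquad 0\le x_1\le b+1.$$
The new groups are $\{s_1,\dots,s_b\}$ and, for each $a$ and each old group $\phi$,
$$\{s_{a'}\mid a'\ne a\}\cup\{g_{a,i}\mid i\in\phi\}.\tag{2}$$
This gives the required width. Note that
$$s_{a'}-s_a=(a'-a)(a'+a-2x_1)\ge\tfrac12\qquad\text{if }a'\ne a\text{ and }|x_1-a|\le\tfrac14.\tag{3}$$

Let $(x,t)$ be a solution. Then $s_a=0$ for some $a$. The inequalities $g_{a,i}\ge0$ show that $x-au$ is feasible for the old problem, so $|x_1-a|\le1/4$. By (3), all other $s_{a'}$ are positive. The groups (2) now show that $x-au$ solves the old problem.

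Conversely, let $x-au$ be an old solution and choose $t$ such that $s_a=0$. There are finitely many such points. By (3) we can choose $M$ so large that, at each of them, $g_{a',i}>0$ for all $a'\ne a$ and all $i$. The point is then feasible. The groups (2) with index $a$ are satisfied because $x-au$ is a solution, and all other groups contain $s_a$.

The new solution set thus consists of $b$ disjoint copies of the old one. At a point of copy $a$, the active inequalities are $s_a$ and the $g_{a,i}$ for which $g_i$ was active. Their normals are independent, since $s_a$ involves $t$ and $g_i(x-au)$ does not.

Finally, an affine change of $x_1$ maps $[0,b+1]$ onto $[-1/4,1/4]$. □

By item 3, the polyhedron is locally an orthant at each solution. All solutions are therefore nondegenerate.

For $r\ge2$, the choice $b=\lceil(k-1)/(r-1)\rceil$ gives width at most $k$. Together with Property 2.3 this proves:

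**Theorem 3.2** *Let $n,k\ge2$. The largest number of isolated solutions, and the largest number of maximal faces, of an ELCP in $n$ variables of width at most $k$ both lie between*
$$2\left\lceil\frac{k-1}{n-1}\right\rceil^{n-1}\quad\text{and}\quad2k^{n-1}.$$
*No nondegeneracy assumption is needed here.*

### 3.2 Combine several blocks

If $n$ is large, it is better to restart the construction after about $\ln k$ variables.

**Proof of the lower bound in Theorem 1.1:** Put $r=\lceil\lambda\rceil$, $s=\lceil n/r\rceil$ and $\beta=(k-1)/r$. Divide the variables into $s$ nonempty blocks of sizes $r_1,\dots,r_s\le r$. Proposition 3.1 gives a problem on block $j$ with width at most $k$ and at least $\beta^{r_j-1}$ solutions.

Impose all these problems simultaneously. The width is still at most $k$, and all solutions are isolated and nondegenerate. Their number is at least
$$\beta^{n-s}\ge\beta^{n-1}k^{-(s-1)}.$$
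If $\lambda=n$, then $s=1$. Otherwise $r\ge\ln k$ and $s-1\le(n-1)/r$. In both cases $k^{s-1}\le e^{n-1}$. □

**Remark:** For fixed $n$ these examples use $O(k^{n-1})$ inequalities, so they are consistent with the upper bound theorem. For fixed $k$ their numbers of inequalities and groups are linear in $n$.

## 4 An upper bound for the number of nondegenerate maximal faces

We shall describe a minimal transversal by listing some of its elements, together with edges that cover the others. The following proposition bounds the cost of such a description. It involves no geometry.

**Proposition 4.1** *Let $\mathcal H$ be a hypergraph with edges of size at most $k$, and let $T$ be a random nonempty minimal transversal with $|T|\le n$. Let $0<\rho\le1/2$, and put $\kappa=\ln(1/\rho)$ and $\tau=\rho k$.*

*There are a set $J$ and a set $\mathcal F$ of edges, both functions of $T$, such that with $\delta=n-|J|$ we have*
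$$J\subseteq T\subseteq J\cup\bigcup_{f\in\mathcal F}f,\qquad1\le|\mathcal F|\le\delta,$$
*and*
$$H(J,\mathcal F)\le\mathbb E\,[\kappa(n-\delta)+8\tau\delta]+39n.$$

The proof has four parts.

**Part 1:** We scan the edges and call a step *light* if its edge can be described cheaply together with some earlier elements of $T$. The other steps are *heavy*, and their edges are recorded explicitly.

**Part 2:** We bound the total excess cost of the heavy steps, using a random set that avoids their edges.

**Part 3:** We bound the entropy of the record.

**Part 4:** Working backwards, we select enough light steps to cover the rest of $T$.

Several tools are borrowed. Spread distributions and their comparison with random sets come from the work of Alweiss, Lovett, Wu and Zhang [1], with coding and entropy versions due to Rao [14] and Tao [16]. The decomposition below is a variant of the density-restoring partitions of [8] and the spread approximations of [12]. Part 2 also draws on the idea behind Bollobás' set-pair inequality [4] and on Razborov's encoding proof of the switching lemma [15].

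### 4.1 A greedy decomposition

**Property 4.2** *Let $Y$ be a random subset of $V$, let $\alpha$ be a random label, and let $0<q\le1$. On the same probability space there is a random set $G\subseteq Y$ with the following property. For each value $(a,X)$ of $(\alpha,G)$ put*
$$z(a,X)=\mathbb P[\alpha=a,\ G=X]\,q^{-|X|},$$
*and write $z=z(\alpha,G)$. Then for every label $a$, every set $X$ and every $t>0$,*
$$\mathbb P[\alpha=a,\ X\subseteq Y,\ z\le t]\le t\,q^{|X|}.\tag{4}$$
*If the label is constant, then $Y\setminus G$ is $q$-spread conditionally on each value of $G$, and*
$$H(G)\le\ln(1/q)\,\mathbb E|G|+1.\tag{5}$$

We call $G$ a *kernel* of $Y$ with parameter $q$.

**Proof:** Initially all outcomes are unassigned. Choose $(a,X)$ to maximize
$$\mathbb P[\text{unassigned},\ \alpha=a,\ X\subseteq Y]\,q^{-|X|},$$
and set $G=X$ on the event in brackets. Repeat until all outcomes are assigned.

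No pair is chosen twice, so the maximum in a round equals $z(a,X)$. The maxima do not increase. Hence $\{z\le t\}$ is the set of unassigned outcomes at the first moment when the maximum is at most $t$. This proves (4).

Now let the label be constant. Let $G_0$ be a value of $G$, and let $z_0$ be the corresponding value of $z$. For $X$ disjoint from $G_0$, (4) gives
$$\mathbb P[G=G_0,\ X\subseteq Y]\le z_0\,q^{|G_0|+|X|}=\mathbb P[G=G_0]\,q^{|X|}.$$
This is the asserted spread property. Taking $X=\emptyset$ in (4) gives $\mathbb P[z\le t]\le t$. Thus $\mathbb E\ln(1/z)\le1$, which is (5). □

### 4.2 Scan the edges

Fix an order on the edges. If $Y$ is not a transversal, let $f(Y)$ be the first edge disjoint from $Y$.

Choose $v\in T$ such that $f(T\setminus\{v\})$ is as late as possible, and put $S=T\setminus\{v\}$. For each $u\in T$, the edge $f(T\setminus\{u\})$ meets $T$ exactly in $u$. These edges are therefore distinct, and those with $u\in S$ precede $f(S)$. A proper subset of $S$ misses one of these earlier edges, whereas $S$ meets every edge before $f(S)$. Consequently
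$$|S|\le n-1,\qquad T\subseteq S\cup f(S),\qquad S\cap f(Y)\ne\emptyset\ \text{ for all }Y\subsetneq S.\tag{6}$$

We now define records $\sigma_i$ and sets $K_i\subseteq Y_i\subseteq S$. They are all functions of $S$, and $\sigma_i$ determines $K_i$. Put $\theta=8\tau+1$.

**Initialization:** Let $K_0$ be a kernel of $S$ with constant label and parameter $\rho$. Put $Y_0=K_0$ and $\sigma_0=K_0$.

**Main loop:** For $i=1,\dots,n$, do the following conditionally on each value of $\sigma_{i-1}$.

1. Put
$$f_i=f(Y_{i-1}),\qquad R_i=S\cap f_i,\qquad U_i=Y_{i-1}\setminus K_{i-1}.$$
2. Let $G_i$ be a kernel of $U_i$ with label $f_i$ and parameter $2\rho$. Denote the associated function by $z_i(\cdot,\cdot)$, and its value at $(f_i,G_i)$ by $z_i$.
3. If $\lfloor\ln(1/z_i)\rfloor\ge\theta$, call the step *heavy* and put
$$h_i=\lfloor\ln(1/z_i)\rfloor,\qquad a_i=(f_i,G_i,R_i),\qquad K_i'=K_{i-1}\cup G_i\cup R_i.$$
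Otherwise call it *light* and put $h_i=0$, $a_i=0$ and $K_i'=K_{i-1}$.
4. Conditionally also on $a_i$, let $G_i'$ be a kernel of $S\setminus K_i'$ with constant label and parameter $\rho$. Put
$$K_i=K_i'\cup G_i',\qquad Y_i=Y_{i-1}\cup R_i\cup K_i,\qquad\sigma_i=(\sigma_{i-1},a_i,G_i').$$

**Property 4.3** *The construction has the following properties.*

1. *Conditionally on $\sigma_i$, the set $S\setminus K_i$ is $\rho$-spread.*
2. *We have $G_i\subseteq Y_{i-1}$ and $R_i\cap Y_{i-1}=\emptyset$. In particular, the sets $R_i$ are pairwise disjoint.*
3. *We have $Y_{n-1}=Y_n=S$. Hence $f_n=f(S)$ and $S=K_n\cup R_1\cup\dots\cup R_n$.*

**Proof:** The first statement follows from Property 4.2, and the second from the definitions. By (6), the set $Y_i$ grows in every step until it equals $S$. Since $|S|\le n-1$, this proves the third statement. □

### 4.3 Bound the contribution of the heavy steps

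Put $\Delta=\mathbb E\sum_{i=1}^nh_i$.

**Property 4.4** *We have $\Delta\le16n$.*

**Proof:** Add a final step, counted as light, with
$$\sigma_{n+1}=(\sigma_n,S),\qquad K_{n+1}=S,\qquad U_{n+1}=Y_n\setminus K_n,\qquad h_{n+1}=0.$$
For $i=1,\dots,n+1$ put $N_i=K_i\setminus K_{i-1}$ and $O_i=N_i\cap U_i$. Let $O$ be the disjoint union of the $O_i$, and let $D$ be the union of the edges of the heavy steps.

First we note that
$$U_i\subseteq O\ \text{ for all }i,\qquad O\cap D=\emptyset.\tag{7}$$
Indeed, an element of $U_i$ belongs to $N_j$ for some $j\ge i$, and then it also belongs to $Y_{j-1}\setminus K_{j-1}=U_j$. Further, if step $i$ is heavy, then $S\cap f_i=R_i\subseteq N_i\setminus U_i$, and this set is disjoint from $O$.

Let $W_0$ contain each element of $V$ with probability $\rho$, independently of the other elements and of $S$. Define
$$W=(W_0\setminus D)\cup O.$$
We estimate $I(S;W\mid\sigma_0)$ from both sides.

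*The upper estimate.* Given $S$, the law of $W$ is that of $W_0$ conditioned on an event of probability $\rho^{|O|}(1-\rho)^{|D|}$. Its relative entropy with respect to the law of $W_0$ is therefore at most $\kappa|O|+2\rho|D|$. The mean of this relative entropy is an upper bound for $I(S;W)$.

The expected number of heavy steps is at most $\Delta/\theta$, and $\sigma_0$ is a function of $S$. Thus
$$I(S;W\mid\sigma_0)\le\kappa\,\mathbb E|O|+\frac{2\tau\Delta}{\theta}\le\kappa\,\mathbb E|O|+\frac{\Delta}{4}.\tag{8}$$

*The lower estimate.* Fix $i\in\{1,\dots,n+1\}$ and a value of $\sigma_{i-1}$. Up to and including (12), all probabilities and entropies are conditional on this value.

Define the *class* $\gamma_i$ to be $(h_i,f_i)$ for a heavy step and $0$ for a light step. It is determined by $\sigma_i$. For a class $\gamma$, let $h(\gamma)$ be the corresponding value of $h_i$. For every set $X$ we have
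$$\mathbb P[\gamma_i=\gamma,\ X\subseteq U_i]\le e^{-h(\gamma)}(2\rho)^{|X|}.\tag{9}$$
For heavy classes this follows from (4), since $z_i\le e^{-h_i}$. For the light class it follows from Property 4.3, since $U_i\subseteq S\setminus K_{i-1}$.

If step $i$ is heavy, then by (7) the set $K_{i-1}\cup W$ contains $Y_{i-1}$ and is disjoint from $f_i$. Hence
$$f_i=f(K_{i-1}\cup W).$$
So $W$ and $h_i$ determine the class. The weights $e^{-1-h/2}$, for $h=0,1,\dots$, have sum less than one, and (1) gives
$$H(\gamma_i\mid W)\le H(h_i)\le1+\tfrac12\,\mathbb Eh_i.\tag{10}$$

Next we describe $(\sigma_i,O_i)$, given $W$ and $\gamma_i$. To each value $(s,X)$ that belongs to the class $\gamma_i$ and satisfies $X\subseteq W$, assign the weight
$$\mathbb P[\sigma_i=s,\ O_i=X]\,(2\rho)^{-|X|}.$$
All other values get weight zero. The true value has positive weight. Let $Z$ be the sum of the weights.

Fix a value $s_0$ of $\sigma_i$. It determines a class $\gamma$ and a value $N$ of $N_i$. Every possible value $X$ of $O_i$ is disjoint from $K_{i-1}$. On the event $\sigma_i=s_0$, the inclusion $X\subseteq W$ therefore implies
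$$X\setminus N\subseteq W_0\cup(S\setminus K_i).$$
On this event the two sets on the right are independent and $\rho$-spread. Summing over the ways of splitting $X\setminus N$ between them gives
$$\mathbb P[X\subseteq W\mid\sigma_i=s_0]\le(2\rho)^{|X\setminus N|}.$$
It follows that
$$\begin{aligned}
\mathbb E[Z\mid\sigma_i=s_0]
&\le\sum_{(s,X)\text{ of class }\gamma}\mathbb P[\sigma_i=s,\ O_i=X]\,(2\rho)^{-|X\cap N|}\\
&\le\sum_{X'\subseteq N}(2\rho)^{-|X'|}\,\mathbb P[\gamma_i=\gamma,\ X'\subseteq U_i]\\
&\le2^{|N|}e^{-h(\gamma)},
\end{aligned}$$
where the last line uses (9). By Jensen's inequality,
$$\mathbb E\ln Z\le(\ln2)\,\mathbb E|N_i|-\mathbb Eh_i.$$

Since $\sigma_i$ determines $N_i$ and $O_i\subseteq N_i$, we have $H(\sigma_i,O_i)\le H(\sigma_i)+(\ln2)\,\mathbb E|N_i|$. Now (1) yields
$$\begin{aligned}
H(\sigma_i,O_i\mid W,\gamma_i)
&\le H(\sigma_i,O_i)-(\kappa-\ln2)\,\mathbb E|O_i|+\mathbb E\ln Z\\
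&\le H(\sigma_i)-\kappa\,\mathbb E|O_i|+3(\ln2)\,\mathbb E|N_i|-\mathbb Eh_i.
\end{aligned}\tag{11}$$
The sum of the bounds (10) and (11) is an upper bound for $H(\sigma_i\mid W)$. Therefore
$$I(\sigma_i;W)\ge\kappa\,\mathbb E|O_i|+\tfrac12\,\mathbb Eh_i-3(\ln2)\,\mathbb E|N_i|-1.\tag{12}$$

Average (12) over $\sigma_{i-1}$ and sum over $i=1,\dots,n+1$. The chain rule and the inequality $\sum_i|N_i|\le n-1$ give
$$I(S;W\mid\sigma_0)\ge\kappa\,\mathbb E|O|+\frac{\Delta}{2}-4n.$$
Comparison with (8) proves that $\Delta\le16n$. □

### 4.4 Describe the record

**Property 4.5** *We have $H(\sigma_n)\le\kappa\,\mathbb E|K_n|+35n$.*

**Proof:** By (5),
$$H(\sigma_0)\le\kappa\,\mathbb E|K_0|+1,\qquad H(G_i'\mid\sigma_{i-1},a_i)\le\kappa\,\mathbb E|G_i'|+1.$$
To describe $a_i$, give weight $1/2$ to the value $0$. Give a triple $(f,G,R)$ with $R\subseteq f$ the weight
$$\tfrac12\,\mathbb P[f_i=f,\ G_i=G\mid\sigma_{i-1}]\ \rho^{|R|}(1+\rho)^{-|f|}.$$
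These weights sum to at most one. In a heavy step, the negative logarithm of the true weight is at most
$$\ln2+(h_i+1)+\kappa|G_i|+\kappa|R_i|+\tau\le\ln2+2h_i+\kappa|K_i'\setminus K_{i-1}|,$$
because $h_i\ge\theta\ge1+\tau$. The bound on the right also holds in a light step. By (1) and the chain rule,
$$H(\sigma_n)\le\kappa\,\mathbb E|K_n|+2\Delta+1+n(1+\ln2).$$
Property 4.4 completes the proof. □

### 4.5 Select the light steps

**Proof of Proposition 4.1:** We construct a set $L$ of light steps by considering $i=n,n-1,\dots,1$ in this order. A light step $i$ is put in $L$ if $i=n$, or if
$$R_i\not\subseteq K_n\cup\bigcup_{j\in L,\ j>i}G_j.$$
Define
$$J=K_n\cup\bigcup_{i\in L}G_i,\qquad\mathcal F=\{f_i\mid i\in L\cup\{n\}\}.$$

We have $J\subseteq S$. If $i\notin L$, then $R_i\subseteq J$, whether the step is light or heavy. So Property 4.3 and (6) give
$$J\subseteq T\subseteq J\cup\bigcup_{f\in\mathcal F}f.$$

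Let $i\in L\setminus\{n\}$. Some element of $R_i$ lies outside $K_n$ and outside all selected $G_j$ with $j>i$. It also lies outside every $G_j$ with $j\le i$, since these sets are contained in $Y_{i-1}$. Thus $R_i\not\subseteq J$. As the $R_i$ are disjoint subsets of $S$,
$$1\le|\mathcal F|\le|L\cup\{n\}|\le|S\setminus J|+1\le\delta.\tag{13}$$

It remains to bound the entropy. Put $b_i=(f_i,G_i)$ for $i\in L$, and $b_i=0$ otherwise. The tuple $(\sigma_n,b_1,\dots,b_n)$ determines $(J,\mathcal F)$. In particular, $f_n$ occurs in $\sigma_n$ if step $n$ is heavy, and in $b_n$ if it is light.

Given $\sigma_n,b_1,\dots,b_{i-1}$, we know the set
$$M_i=K_n\cup\bigcup_{j\in L,\ j<i}G_j\subseteq S.$$
Put
$$Z_i=\sum_{(f,G)}z_i(f,G)\,\rho^{|G\setminus M_i|},$$
where the sum runs over the values of $(f_i,G_i)$ that are possible given $\sigma_{i-1}$. Each such $G$ is disjoint from $K_{i-1}$. By Property 4.3,
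$$\mathbb E\big[\rho^{|G\setminus M_i|}\mid\sigma_{i-1}\big]\le\mathbb E\big[\rho^{|G\setminus S|}\mid\sigma_{i-1}\big]\le\sum_{X\subseteq G}\rho^{|X|}\rho^{|G\setminus X|}=(2\rho)^{|G|}.$$
The numbers $z_i(f,G)(2\rho)^{|G|}$ are probabilities with sum one. Hence $\mathbb EZ_i\le1$.

To describe $b_i$, give weight $1/2$ to $0$ and weight $z_i(f,G)\rho^{|G\setminus M_i|}/(2Z_i)$ to $(f,G)$. In a light step we have $\ln(1/z_i)<\theta+1$. Using (1) and $\ln Z_i\le Z_i$, we obtain
$$H(b_i\mid\sigma_n,b_1,\dots,b_{i-1})\le\ln2+1+\mathbb E\big[\mathbf 1_{i\in L}\,(\theta+1+\kappa|G_i\setminus M_i|)\big].$$
The sets $G_i\setminus M_i$ with $i\in L$ are disjoint, and their union is $J\setminus K_n$. Summing over $i$ and using Property 4.5 gives
$$H(J,\mathcal F)\le\kappa\,\mathbb E|J|+(8\tau+2)\,\mathbb E|L|+37n.$$
By (13) we have $|L|\le\delta\le n$, and the proposition follows. □

### 4.6 Take convexity into account

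**Proof of the upper bound in Theorem 1.1:** Consider an ELCP with $\nu\ge2$ nondegenerate maximal faces, and apply Property 2.4. Choose one of these faces $F$ uniformly at random and put $T=T(F)$. Then $T$ is nonempty and $H(T)=\ln\nu$.

Apply Proposition 4.1 with $\rho=\lambda/(18k)$. Then $\tau=\lambda/18$ and $\kappa=\ln k-\ln\tau$.

Fix a value of $(J,\mathcal F)$. The facets in $J$ have independent normals, so their hyperplanes meet in an affine space of dimension $\delta=n-|J|$. On this space consider the inequalities of the facets that occur in the edges of $\mathcal F$. There are at most $\delta k$ of them.

A relative interior point of any face $F$ compatible with $(J,\mathcal F)$ lies in this space and satisfies these inequalities. Its active set, together with $J$, is $T(F)$. Property 2.2 therefore gives
$$H(T\mid J,\mathcal F)\le\mathbb E\,[\lfloor\delta/2\rfloor\ln k]+4n.$$
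Consequently
$$\ln\nu\le\mathbb E\,\big[(n-\delta)\kappa+\lfloor\delta/2\rfloor\ln k+8\tau\delta\big]+43n.$$

Put $j=\lceil\delta/2\rceil\ge1$. The expression in brackets equals
$$(n-1)\kappa-(j-1)\ln k+(\delta-1)\ln\tau+8\tau\delta.$$
Its last two terms have sum at most $9\tau\delta\le\lambda j$. Since $\lambda\le\ln k$ and $\lambda\le n$, the whole expression is at most $(n-1)\kappa+n$. Hence
$$\ln\nu\le(n-1)\ln(18k/\lambda)+44n.\qquad\Box$$

## 5 Example: polynomial equations in the max algebra

Write $\oplus$ for the maximum and $\otimes$ for addition, so that a max-algebraic monomial is an affine function of $x\in\mathbb R^n$. As in [7, Section 5], consider finitely many equations
$$\bigoplus_{i=1}^{k_l}a_{li}\otimes\bigotimes_{j=1}^nx_j^{\otimes c_{lij}}=b_l,\tag{14}$$
possibly together with inequalities of the same form with $\le$.

Each term gives a linear inequality, and each equation gives a group of at most $k_l$ inequalities. Conversely, a group of inequalities $g_i\ge0$ can be written as $\max_i(-g_i)=0$. For rational data, scaling the $g_i$ makes all exponents integers, possibly negative.

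Call an isolated solution *nondegenerate* if exactly $n$ different linear inequalities are active there. An inequality that occurs in several equations is counted once. Since an isolated solution is a vertex, these inequalities have independent normals. Theorems 1.1 and 3.2, with item 3 of Proposition 3.1, now give:

**Theorem 5.1** *Let $n,k\ge2$, and consider systems (14) with any number of equations, each having at most $k$ terms. For fixed $n$, the largest number of isolated solutions is $\Theta(k^{n-1})$. Uniformly in $n$ and $k$, the largest number of nondegenerate isolated solutions is*
$$\big(\Theta(k/\min\{n,\ln k\})\big)^{n-1}.$$
*The upper bounds hold for real exponents, and the lower bounds are obtained with integer exponents.*

**Example 5.2** Let $n=5$ and $k=101$. For a system consisting of five equations, the isolated solutions are vertices of a polyhedron with at most $505$ facets. One more inequality makes this polyhedron bounded without removing a vertex. So there are at most $2\binom{503}{2}=252\,506$ isolated solutions. If the number of equations is unrestricted, Proposition 3.1 with $b=25$ gives $781\,250$ nondegenerate isolated solutions. □

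**Remark:** Related bounds are known for tropical prevarieties, where the maximum in each polynomial must be attained twice. Bihan [3] treats square systems with few terms. The bounds of Davydow and Grigoriev [6] and of Grigoriev and Vorobjov [10] allow overdetermined systems and depend on the number of polynomials. For prevarieties such dependence cannot be avoided [6].

## 6 Conclusions and Future Research

We have determined, up to a factor $2^{O(n)}$, the largest number of nondegenerate maximal faces of an ELCP with $n$ variables and width $k$. The examples show that the exponent $\lfloor n/2\rfloor$, valid for problems with $n$ groups, rises to $n-1$ for the general ELCP. The upper bound shows that, for nondegenerate faces and $n\ge\ln k$, the Bézout-type estimate can be improved by a factor of order $\ln k$ per variable. By the examples, it cannot be improved further.

Two questions remain open. First, our proof does not give the logarithmic saving for degenerate faces. If these are counted as well, the order in $k$ is settled for fixed $n$, but for large $n$ we can only place the growth rate per variable between $\Omega(k/\ln k)$ and $k$.

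Second, we have not optimized the constants, and the upper bound of Theorem 1.1 improves on Property 2.3 only for very large parameters. It would be interesting to know whether $\lim_{n\to\infty}N(n,k)^{1/n}$ is asymptotic to $k/(e\ln k)$, the value given by the construction.

## References

[1] R. Alweiss, S. Lovett, K. Wu, and J. Zhang, "Improved bounds for the sunflower lemma," *Annals of Mathematics*, vol. 194, no. 3, pp. 795–815, 2021.

[2] B. Aronov, S.W. Bae, S. Cabello, O. Cheong, D. Eppstein, C. Knauer, and R. Seidel, "Better late than never: the complexity of arrangements of polyhedra," arXiv:2506.03960, 2025.

[3] F. Bihan, "Irrational mixed decomposition and sharp fewnomial bounds for tropical polynomial systems," arXiv:1410.7905, 2014.

[4] B. Bollobás, "On generalized graphs," *Acta Mathematica Academiae Scientiarum Hungaricae*, vol. 16, pp. 447–452, 1965.

[5] R.W. Cottle and G.B. Dantzig, "A generalization of the linear complementarity problem," *Journal of Combinatorial Theory*, vol. 8, no. 1, pp. 79–90, 1970.

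[6] A. Davydow and D. Grigoriev, "Bounds on the number of connected components for tropical prevarieties," arXiv:1511.06609, 2015.

[7] B. De Schutter and B. De Moor, "The extended linear complementarity problem," *Mathematical Programming*, vol. 71, no. 3, pp. 289–325, 1995.

[8] M. Göös, T. Pitassi, and T. Watson, "Query-to-communication lifting for BPP," in *Proceedings of the 58th IEEE Symposium on Foundations of Computer Science*, 2017.

[9] M.S. Gowda and R. Sznajder, "The generalized order linear complementarity problem," *SIAM Journal on Matrix Analysis and Applications*, vol. 15, no. 3, pp. 779–795, 1994.

[10] D. Grigoriev and N. Vorobjov, "Upper bounds on Betti numbers of tropical prevarieties," arXiv:1709.08594, 2017.

[11] H. Keiding, "On the maximal number of Nash equilibria in an $n\times n$ bimatrix game," *Games and Economic Behavior*, vol. 21, pp. 148–160, 1997.

[12] A. Kupavskii and D. Zakharov, "Spread approximations for forbidden intersections problems," arXiv:2203.13379, 2022.

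[13] P. McMullen, "The maximum numbers of faces of a convex polytope," *Mathematika*, vol. 17, pp. 179–184, 1970.

[14] A. Rao, "Coding for sunflowers," *Discrete Analysis*, paper no. 2, 2020.

[15] A.A. Razborov, "Bounded arithmetic and lower bounds in Boolean complexity," in *Feasible Mathematics II*, pp. 344–386, Boston: Birkhäuser, 1995.

[16] T. Tao, "The sunflower lemma via Shannon entropy," blog post, *What's new*, July 2020.
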